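# A short proof of the optimality theorem for twisted particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley and Lee showed that, within a wide class of sampling laws for a particle filter, only one (up to null sets) prevents the relative variance of the marginal likelihood estimate from growing exponentially in time. We give a short, self-contained proof under the original hypotheses. Up to bounded factors, the normalized second moment of the estimate is a nondecreasing sequence whose logarithmic increments are comparable to a one-step chi-square divergence. Necessity and sufficiency both follow from this single estimate, which also determines the variance growth rate up to constant factors.

## 1. Introduction

Consider a hidden Markov model in which a Markov chain $\{X_n;n\ge0\}$ on $\mathsf X$, with initial law $\mu_0$ and transition kernel $f$, is seen through observations with conditional densities $g(X_n,\cdot)$. For an observation sequence $\omega=\{\omega(n)\}_{n\in\mathbb Z}$, the marginal likelihood of $\omega(0),\ldots,\omega(n-1)$ is

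$$
Z_n^\omega=\mathsf E\Biggl[\prod_{p=0}^{n-1}g(X_p,\omega(p))\Biggr].
$$

The bootstrap particle filter [6] estimates $Z_n^\omega$ by simulating a Markov chain on $\mathsf X^N$, whose family of transition kernels we denote by $\mathbf M$. One may instead simulate from another family $\widetilde{\mathbf M}$ and correct by a likelihood ratio. Write $\widetilde{\mathcal V}_{n,N}^\omega$ for the second moment of the resulting estimate, divided by $(Z_n^\omega)^2$.

*Optimal sampling.* For ergodic observations and under mixing conditions, Whiteley and Lee [14] showed that $n^{-1}\log\widetilde{\mathcal V}_{n,N}^\omega$ converges almost surely to a constant $\Upsilon_N(\widetilde{\mathbf M})$. Their central result ([14], Theorem 1) is the equivalence of three properties: this constant is zero; $\widetilde{\mathbf M}$ agrees almost everywhere with the kernel $\mathbf P$ obtained by twisting $\mathbf M$ with a generalized eigenfunction; and $\widetilde{\mathcal V}_{n,N}^\omega$ is almost surely bounded in $n$.

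Their development, completed in the supplement [15], uses Kingman's subadditive ergodic theorem, a Perron–Frobenius theory in the manner of Kifer [9], and integral formulas for growth rates in terms of eigenfunctions. They then obtain necessity of twisting by extending an argument of Bucklew, Ney and Sadowsky [5] to a random environment. Persing and Jasra [13] follow the same framework for the alive particle filter. Ala-Luhtala et al. [2] give an elementary proof that a suitable twist has zero variance at a prescribed finite horizon, a result which does not address necessity or growth rates. We know of no other proof of the equivalence.

*A one-step estimate.* Our approach is to compare $\widetilde{\mathbf M}$ with $\mathbf P$ before taking any limit. Let $S_n^\omega$ be the second moment of the $n$-step likelihood ratio of $\mathbf P$ with respect to $\widetilde{\mathbf M}$. We show that

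$$
\widetilde{\mathcal V}_{n,N}^\omega\asymp S_n^\omega,
\qquad
\log\frac{S_{n+1}^\omega}{S_n^\omega}\asymp D_{\theta^n\omega},\qquad n\ge1. \tag{1.1}
$$

Here $\asymp$ denotes equality up to bounded positive factors, $\theta$ is the shift, and $D_\omega$ is an integral over $x$ of the chi-square divergence of $\mathbf P^\omega(x,\cdot)$ from $\widetilde{\mathbf M}^\omega(x,\cdot)$. If $D=0$ almost surely, then $S_n^\omega$ is constant from $n=1$ onwards. Otherwise it grows exponentially, by the ergodic theorem. Thus the few lines which prove (1.1) replace both the integral formulas and the separate necessity argument.

We also prove that the eigenfunction and the limit $\Upsilon_N(\widetilde{\mathbf M})$ exist. Beyond basic measure theory, the only result quoted is Birkhoff's ergodic theorem.

Several ingredients are borrowed. The lifting of the eigenfunction to $\mathsf X^N$, the telescoping of the weights and the use of a second-moment kernel come from [14], Section 2.4. Viewing relative variance as a chi-square divergence from an ideal sampling law is standard [1, 11], and error bounds for approximately ideal Markovian samplers appear in [3]. The eigenfunction is constructed by the classical contraction of ratios under a positive kernel [4, 7]. Our contribution is the two-sided estimate (1.1) and the deduction of the whole equivalence from it.

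Section 2 sets out the hypotheses and the sampling laws. Section 3 proves (1.1) and the theorem, and Section 4 gives two further consequences. The eigenfunction is constructed in the Appendix.

## 2. Nonnegative kernels and sampling laws

### 2.1. Notation and conventions

Let $(\mathsf X,\mathcal X)$ and $(\mathsf Y,\mathcal Y)$ be measurable spaces. Equip $\Omega:=\mathsf Y^{\mathbb Z}$ with the product $\sigma$-algebra, the shift $(\theta\omega)(n):=\omega(n+1)$ and a probability measure $\mathbb P$, with expectation $\mathbb E$. Fix $N\ge1$ and a probability measure $\mu_0$ on $\mathsf X$. For a function $F$ on $\mathsf X$, the corresponding bold letter denotes its particle average,

$$
\mathbf F(x):=\frac1N\sum_{i=1}^NF(x^i),\qquad x=(x^1,\ldots,x^N)\in\mathsf X^N.
$$

A *family of kernels* $K$ on a measurable space consists of finite measures $K^\omega(x,\cdot)$ on that space, with $K^\omega(x,A)$ jointly measurable in $(\omega,x)$ for each measurable $A$. We use the usual notation $\mu(F)$, $K^\omega(F)$ and $\mu K^\omega$, and set

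$$
K_0^\omega:=\mathrm{Id},\qquad K_n^\omega:=K^\omega K^{\theta\omega}\cdots K^{\theta^{n-1}\omega}.
$$

For nonnegative quantities, $a\asymp b$ means $C^{-1}b\le a\le Cb$ for a finite constant $C$. The constant may depend on $N$ and on the families of kernels under discussion, but never on $\omega$, $n$, $\mu_0$ or points of the state space. For measures the relation is understood setwise, with a single constant. It then also holds for integrals of nonnegative functions.

### 2.2. Generalized eigenfunctions

Let $M$ be a family of Markov kernels on $\mathsf X$, and let $G:\Omega\times\mathsf X\to(0,\infty)$ be measurable. Define

$$
Q^\omega(x,dx'):=G^\omega(x)M^\omega(x,dx'),\qquad Z_n^\omega:=\mu_0Q_n^\omega(1).
$$

The model of Section 1 is the case $M^\omega=f$ and $G^\omega(x)=g(x,\omega(0))$. The hypotheses are those of [14].

**(H1)** The measure $\mathbb P$ is invariant and ergodic for $\theta$.

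**(H2)** For some $\beta,\varepsilon_-,\varepsilon_+\in(0,\infty)$, some probability measure $\nu$ on $\mathsf X$, and all $\omega,\omega',x,x'$,

$$
G^\omega(x)\le\beta\,G^{\omega'}(x'),\qquad \varepsilon_-\nu\le M^\omega(x,\cdot)\le\varepsilon_+\nu .
$$

Under (H1), Birkhoff's theorem states that $n^{-1}\sum_{p=0}^{n-1}\xi(\theta^p\omega)\to\mathbb E[\xi]$, $\mathbb P$-a.s., for every bounded measurable $\xi$. Under (H2), we have $G\asymp1$ and $Q^\omega(x,\cdot)\asymp\nu$, so the following proposition applies to $Q$. It is proved in the Appendix.

**Proposition 1.** *Let $K$ be a family of kernels with $K^\omega(x,\cdot)\asymp m$ for a finite nonzero measure $m$. For any probability measure $\mu$, the limit*

$$
u^\omega(x):=\lim_{n\to\infty}\frac{K_n^\omega(1)(x)}{\eta_n^\omega K_n^\omega(1)},
\qquad\text{where}\quad
\eta_n^\omega:=\frac{\mu K_n^{\theta^{-n}\omega}}{\mu K_n^{\theta^{-n}\omega}(1)}, \tag{2.1}
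$$

*exists for all $(\omega,x)$, is jointly measurable and does not depend on $\mu$. Moreover, $u\asymp1$, and there is a measurable function $\kappa\asymp1$ on $\Omega$ such that*

$$
K^\omega(u^{\theta\omega})=\kappa_\omega u^\omega,
\qquad
K_n^\omega(1)(x)\asymp\prod_{p=0}^{n-1}\kappa_{\theta^p\omega}. \tag{2.2}
$$

Assume (H2) from now on, and write $(h,\lambda)$ for the pair $(u,\kappa)$ belonging to $K=Q$. Formula (2.1) is then exactly the definition of $h$ in [14], equation (2.14).

### 2.3. Laws of the particle system

The standard particle system moves according to

$$
\mathbf M^\omega(x,\cdot):=(\pi_x^\omega)^{\otimes N},
\qquad
\pi_x^\omega:=\frac{\sum_{j=1}^NG^\omega(x^j)M^\omega(x^j,\cdot)}{\sum_{j=1}^NG^\omega(x^j)},\qquad x\in\mathsf X^N.
$$

Since $\varepsilon_-\nu\le\pi_x^\omega\le\varepsilon_+\nu$, we have $\mathbf M^\omega(x,\cdot)\asymp\nu^{\otimes N}$. The alternatives admitted in [14] are the following.

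**Definition (of $\mathbb M$).** A family $\widetilde{\mathbf M}$ of Markov kernels on $\mathsf X^N$ belongs to $\mathbb M$ if there is a probability measure $\widetilde\nu$ on $\mathsf X^N$ such that

$$
\widetilde{\mathbf M}^\omega(x,\cdot)\asymp\widetilde\nu,
\qquad \nu^{\otimes N}\ll\widetilde\nu,
\qquad r:=\frac{d\nu^{\otimes N}}{d\widetilde\nu}\in L^2(\widetilde\nu). \tag{2.3}
$$

Fix $\widetilde{\mathbf M}\in\mathbb M$, and let $\phi^\omega(x,\cdot)$ be the density of $\mathbf M^\omega(x,\cdot)$ with respect to $\widetilde{\mathbf M}^\omega(x,\cdot)$. As is implicit in [14], $\phi$ is taken to be jointly measurable in its three arguments. Let $\widetilde{\mathsf E}_N^\omega$ denote expectation for the Markov chain

$$
\zeta_0\sim\mu_0^{\otimes N},\qquad \zeta_{n+1}\mid\zeta_n\sim\widetilde{\mathbf M}^{\theta^n\omega}(\zeta_n,\cdot).
$$

The estimate of $Z_n^\omega$ and its normalized second moment are

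$$
\widetilde Z_n^{\omega,N}:=\prod_{p=0}^{n-1}\mathbf G^{\theta^p\omega}(\zeta_p)\,\phi^{\theta^p\omega}(\zeta_p,\zeta_{p+1}),
\qquad
\widetilde{\mathcal V}_{n,N}^\omega:=\frac{\widetilde{\mathsf E}_N^\omega\bigl[(\widetilde Z_n^{\omega,N})^2\bigr]}{(Z_n^\omega)^2}.
$$

Finally, the *twisted kernel* is

$$
\mathbf P^\omega(x,dx'):=\frac{\mathbf M^\omega(x,dx')\,\mathbf h^{\theta\omega}(x')}{\mathbf M^\omega(\mathbf h^{\theta\omega})(x)}. \tag{2.4}
$$

Because $h\asymp1$, it also satisfies $\mathbf P^\omega(x,\cdot)\asymp\nu^{\otimes N}$.

## 3. Variance growth and optimal sampling

### 3.1. Comparison with the twisted law

Each coordinate has law $\pi_x^\omega$ under $\mathbf M^\omega(x,\cdot)$, so

$$
\mathbf G^\omega(x)\,\mathbf M^\omega(\mathbf h^{\theta\omega})(x)
=\frac1N\sum_{j=1}^NQ^\omega(h^{\theta\omega})(x^j)=\lambda_\omega\mathbf h^\omega(x).
$$

The density of $\mathbf P^\omega(x,\cdot)$ with respect to $\widetilde{\mathbf M}^\omega(x,\cdot)$ is therefore

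$$
\ell^\omega(x,x'):=\mathbf G^\omega(x)\,\phi^\omega(x,x')\,\frac{\mathbf h^{\theta\omega}(x')}{\lambda_\omega\mathbf h^\omega(x)}.
$$

Put $L_n^\omega:=\prod_{p=0}^{n-1}\ell^{\theta^p\omega}(\zeta_p,\zeta_{p+1})$. The factors involving $\mathbf h$ telescope, leaving

$$
\widetilde Z_n^{\omega,N}=L_n^\omega\,\frac{\mathbf h^\omega(\zeta_0)}{\mathbf h^{\theta^n\omega}(\zeta_n)}\prod_{p=0}^{n-1}\lambda_{\theta^p\omega}.
$$

By Proposition 1, $\mathbf h\asymp1$ and $Z_n^\omega\asymp\prod_{p=0}^{n-1}\lambda_{\theta^p\omega}$. Hence

$$
\widetilde{\mathcal V}_{n,N}^\omega\asymp S_n^\omega:=\widetilde{\mathsf E}_N^\omega\bigl[(L_n^\omega)^2\bigr]. \tag{3.1}
$$

### 3.2. The one-step estimate

To study $S_n^\omega$, introduce

$$
\mathbf R^\omega(x,dx'):=\ell^\omega(x,x')^2\,\widetilde{\mathbf M}^\omega(x,dx'),
\qquad
\rho:=r^2\,\widetilde\nu .
$$

The measure $\rho$ is finite by (2.3), and it has the same null sets as $\nu^{\otimes N}=r\,\widetilde\nu$. From $\ell^\omega(x,\cdot)\,\widetilde\nu\asymp\mathbf P^\omega(x,\cdot)\asymp r\,\widetilde\nu$ we get $\ell^\omega(x,\cdot)\asymp r$, $\widetilde\nu$-almost everywhere. Consequently

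$$
\mathbf R^\omega(x,\cdot)\asymp\rho . \tag{3.2}
$$

Since $\ell^\omega(x,\cdot)$ is a probability density, the mass of $\mathbf R^\omega(x,\cdot)$ exceeds one by a chi-square divergence:

$$
\chi^\omega(x):=\mathbf R^\omega(1)(x)-1=\int_{\mathsf X^N}\bigl(\ell^\omega(x,x')-1\bigr)^2\,\widetilde{\mathbf M}^\omega(x,dx').
$$

Thus $\chi$ is nonnegative and jointly measurable, it is bounded by virtue of (3.2), and

$$
\chi^\omega(x)=0\quad\Longleftrightarrow\quad\widetilde{\mathbf M}^\omega(x,\cdot)=\mathbf P^\omega(x,\cdot). \tag{3.3}
$$

Define the bounded, nonnegative random variable $D_\omega:=\rho(\chi^\omega)$. The next lemma is the main step.

**Lemma 1.** *Assume* (H2) *and let $\widetilde{\mathbf M}\in\mathbb M$. For all $\omega\in\Omega$ and $n\ge1$,*

$$
\log\frac{S_{n+1}^\omega}{S_n^\omega}\asymp D_{\theta^n\omega}.
$$

*Proof.* Let $\sigma_n:=\mu_0^{\otimes N}\mathbf R_n^\omega$. By the Markov property, $S_n^\omega=\sigma_n(1)$ and $S_{n+1}^\omega=\sigma_n(1+\chi^{\theta^n\omega})$, so

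$$
\frac{S_{n+1}^\omega}{S_n^\omega}=1+\frac{\sigma_n(\chi^{\theta^n\omega})}{\sigma_n(1)}. \tag{3.4}
$$

For $n\ge1$, (3.2) gives $\sigma_n=\sigma_{n-1}\mathbf R^{\theta^{n-1}\omega}\asymp\sigma_{n-1}(1)\,\rho$. Using this in the numerator and the denominator, we obtain

$$
\frac{\sigma_n(\chi^{\theta^n\omega})}{\sigma_n(1)}\asymp\frac{\rho(\chi^{\theta^n\omega})}{\rho(1)}\asymp D_{\theta^n\omega}.
$$

The claim follows because $\log(1+t)\asymp t$ for $0\le t\le\sup\chi$. $\square$

### 3.3. Optimal sampling

We can now prove Theorem 1 of [14], together with the existence of the growth rate to which it refers.

**Theorem 1 (Whiteley and Lee).** *Assume* (H1) *and* (H2), *and let $N\ge1$ and $\widetilde{\mathbf M}\in\mathbb M$. Then $n^{-1}\log\widetilde{\mathcal V}_{n,N}^\omega$ converges $\mathbb P$-a.s. to a constant $\Upsilon_N(\widetilde{\mathbf M})\in[0,\infty)$ which does not depend on $\mu_0$, and the following are equivalent.*

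1. *$\Upsilon_N(\widetilde{\mathbf M})=0$.*
2. *For $\mathbb P$-almost every $\omega$ there is a set $A_\omega\in\mathcal X^{\otimes N}$ of full $\nu^{\otimes N}$-measure such that $\widetilde{\mathbf M}^\omega(x,B)=\mathbf P^\omega(x,B)$ for all $x\in A_\omega$ and all $B\in\mathcal X^{\otimes N}$, with $\mathbf P$ as in* (2.4).
3. *$\sup_n\widetilde{\mathcal V}_{n,N}^\omega<\infty$ for $\mathbb P$-almost every $\omega$.*

*Proof.* By (3.2), Proposition 1 applies to $\mathbf R$. With (3.1), it gives $\widetilde{\mathcal V}_{n,N}^\omega\asymp\prod_{p=0}^{n-1}\kappa_{\theta^p\omega}$ for a measurable $\kappa\asymp1$ which does not depend on $\mu_0$. So the limit exists and equals $\mathbb E[\log\kappa]$, by Birkhoff's theorem. We make no further use of $\kappa$.

We have $S_1^\omega\asymp1$ by (3.2), and summing the estimate of Lemma 1 yields

$$
\log\frac{S_n^\omega}{S_1^\omega}\asymp\sum_{p=1}^{n-1}D_{\theta^p\omega},\qquad n\ge1. \tag{3.5}
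$$

Divide by $n$ and let $n\to\infty$. By (3.1) and Birkhoff's theorem, $\Upsilon_N(\widetilde{\mathbf M})$ is nonnegative and

$$
\Upsilon_N(\widetilde{\mathbf M})\asymp\mathbb E[D]. \tag{3.6}
$$

$(1)\Leftrightarrow(2)$. By (3.6), statement (1) says that $D=0$, $\mathbb P$-a.s. Now $D_\omega=0$ exactly when the measurable set $\{x:\chi^\omega(x)=0\}$ has full $\nu^{\otimes N}$-measure. By (3.3), this is the condition in (2).

$(1)\Rightarrow(3)$. Since $D=0$ almost surely and $\theta$ preserves $\mathbb P$, almost every $\omega$ has $D_{\theta^p\omega}=0$ for all $p$. For such $\omega$, (3.1) and (3.5) give $\widetilde{\mathcal V}_{n,N}^\omega\asymp S_n^\omega=S_1^\omega\asymp1$ for all $n\ge1$.

$(3)\Rightarrow(1)$. Boundedness forces $\Upsilon_N(\widetilde{\mathbf M})\le0$, and this constant is nonnegative. $\square$

**Remark 1.** The law $\mu_0$ may be singular with respect to $\nu$, so that $\zeta_0$ lies in the exceptional set of statement (2). This affects only the bounded factor $S_1^\omega$, and is the reason that Lemma 1 starts at $n=1$.

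**Remark 2.** Relation (3.6) is a quantitative form of uniqueness: the growth rate is bounded above and below by multiples of the mean one-step divergence from the optimal kernel. The multiples depend on $N$ and on the constants in (H2) and (2.3), including $\widetilde\nu(r^2)$.

## 4. Discussion

### 4.1. A fixed observation sequence

Neither (3.1) nor (3.5) uses (H1). Thus, under (H2) alone, for every $\widetilde{\mathbf M}\in\mathbb M$ and every $\omega\in\Omega$,

$$
\sup_n\widetilde{\mathcal V}_{n,N}^\omega<\infty
\quad\Longleftrightarrow\quad
\sum_{p\ge1}D_{\theta^p\omega}<\infty .
$$

This is a second-moment relative of Kakutani's criterion for equivalence of product measures [8]; see [10] for absolute continuity of finite Markov chains. It also explains why Theorem 1 leaves no room for unbounded but subexponential growth. The partial sums of a nonnegative, bounded, stationary ergodic sequence almost surely either vanish or grow linearly.

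### 4.2. Twisted particle filters

In practice $h$ is replaced by an approximation. Let $\psi\asymp1$ be a measurable function on $\Omega\times\mathsf X$, and let $\widetilde{\mathbf M}$ be given by (2.4) with $\psi$ in place of $h$. Then $\widetilde{\mathbf M}\in\mathbb M$, with $\widetilde\nu=\nu^{\otimes N}$.

Proposition 5 of [14] gives a bound on the growth rate which is of first order in the oscillation of $h/\psi$. Identity (3.4) gives one of second order. A related one-step bound, for the correction factor of a twisted block filter, appears in [12], Proposition 3. Set

$$
b:=\sup_{\omega,z,z'}\frac{\psi^\omega(z)}{\psi^\omega(z')},
\qquad
\Delta:=\sup_{\omega,z,z'}\frac{h^\omega(z)/\psi^\omega(z)}{h^\omega(z')/\psi^\omega(z')}-1 .
$$

**Proposition 2.** *Assume* (H1) *and* (H2). *For this $\widetilde{\mathbf M}$ and every $N\ge1$,*

$$
\Upsilon_N(\widetilde{\mathbf M})\le\log\Bigl[1+\frac{b^2\Delta^2}{N}\Bigr].
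$$

*Proof.* Fix $(\omega,x)$, and write $\pi:=\pi_x^\omega$, $h_*:=h^{\theta\omega}/\pi(h^{\theta\omega})$ and $\psi_*:=\psi^{\theta\omega}/\pi(\psi^{\theta\omega})$. Then $b^{-1}\le\psi_*\le b$. The function $h_*/\psi_*$ has mean one under the probability measure $\psi_*\pi$, and the ratio of any two of its values is at most $1+\Delta$. Hence $|h_*-\psi_*|\le\Delta\psi_*$.

With respect to $\pi^{\otimes N}$, the measures $\mathbf P^\omega(x,\cdot)$ and $\widetilde{\mathbf M}^\omega(x,\cdot)$ have densities $\mathbf h_*$ and $\boldsymbol\psi_*$. The difference of these densities is an average of $N$ independent centered terms, so

$$
\chi^\omega(x)=\pi^{\otimes N}\Bigl[\frac{(\mathbf h_*-\boldsymbol\psi_*)^2}{\boldsymbol\psi_*}\Bigr]
\le\frac bN\,\pi\bigl[(h_*-\psi_*)^2\bigr]
\le\frac{b\Delta^2}{N}\,\pi(\psi_*^2)\le\frac{b^2\Delta^2}{N}.
$$

Now apply (3.4) and (3.1). $\square$

## Appendix: Proof of Proposition 1

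Normalize $m$ to be a probability measure. Choose $0<c<C$ with $cm\le K^\omega(x,\cdot)\le Cm$, and put $\delta:=c/C$.

*Contraction of ratios.* For bounded measurable $F$, let $I_n(\omega,F)$ be the smallest closed interval containing all values of $K_n^\omega(F)/K_n^\omega(1)$. It also contains $\mu K_n^\omega(F)/\mu K_n^\omega(1)$ for every probability measure $\mu$. We claim that

$$
I_{n+1}(\omega,F)\subset I_n(\theta\omega,F),
\qquad
|I_{n+1}(\omega,F)|\le(1-\delta)\,|I_n(\theta\omega,F)|. \tag{A.1}
$$

Write $U:=K_n^{\theta\omega}(F)$, $W:=K_n^{\theta\omega}(1)$ and $[a,a']:=I_n(\theta\omega,F)$, and let $t:=m(U)/m(W)\in[a,a']$. Since $U-aW\ge0$,

$$
K^\omega(U-aW)\ge c\,m(U-aW)=c(t-a)\,m(W)\ge\delta(t-a)\,K^\omega(W).
$$

Likewise $K^\omega(a'W-U)\ge\delta(a'-t)K^\omega(W)$. So $K^\omega(U)/K^\omega(W)$ takes its values in $[a+\delta(t-a),\,a'-\delta(a'-t)]$, which proves (A.1).

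*The eigenfunction.* The functions $v_n^\omega:=K_n^\omega(1)/mK_n^\omega(1)$ take values in $[\delta,\delta^{-1}]$, by the bounds on $K^\omega$. Let $F:=K^{\theta^n\omega}(1)$, so that $c\le F\le C$. Then $v_{n+1}^\omega(x)/v_n^\omega(x)$ is a ratio of two points of $I_n(\omega,F)$. By (A.1), this interval lies in $[c,C]$ and has length at most $C(1-\delta)^n$. Hence

$$
|v_{n+1}^\omega(x)-v_n^\omega(x)|\le\delta^{-2}(1-\delta)^n .
$$

Thus $v_n$ converges uniformly to a jointly measurable $v$ with values in $[\delta,\delta^{-1}]$. Passing to the limit in $K^\omega(v_n^{\theta\omega})=mK^\omega(v_n^{\theta\omega})\,v_{n+1}^\omega$ gives

$$
K^\omega(v^{\theta\omega})=mK^\omega(v^{\theta\omega})\,v^\omega .
$$

*Normalization.* The ratio in (2.1) equals $v_n^\omega(x)/\eta_n^\omega(v_n^\omega)$. The number $\eta_n^\omega(v^\omega)$ lies in $I_n(\theta^{-n}\omega,v^\omega)$. By (A.1), these intervals are nested and shrink to a point $s_\omega\in[\delta,\delta^{-1}]$, which does not depend on $\mu$. Uniform convergence of $v_n$ then gives $\eta_n^\omega(v_n^\omega)\to s_\omega$, and in particular $s$ is measurable.

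Therefore (2.1) holds with $u^\omega=v^\omega/s_\omega\asymp1$. The first relation in (2.2) holds with

$$
\kappa_\omega:=mK^\omega(v^{\theta\omega})\,\frac{s_\omega}{s_{\theta\omega}}\asymp1,
$$

and iterating it gives the second:

$$
K_n^\omega(1)\asymp K_n^\omega(u^{\theta^n\omega})=u^\omega\prod_{p=0}^{n-1}\kappa_{\theta^p\omega}\asymp\prod_{p=0}^{n-1}\kappa_{\theta^p\omega}.\qquad\square
$$
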